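# Minimax Rates for AUC Maximization on Separable Data: General Classes and Kernel Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—The AUC objective on $m$ positive and $n\ge m$ negative examples has $mn$ terms, but its standard guarantees improve only with the minority count $m$. We determine how much the pairs are worth on separable data. For every hypothesis class and all sample sizes, we characterize the minimax value of $1-\mathrm{AUC}$ up to absolute constants by a graph density, and up to one logarithmic factor by an explicit count of labelings. Exactly five rates are possible for nondegenerate binary classes. For the Gaussian kernel with margin $\gamma$ in fixed dimension $p$, the minimax loss is $\Theta(\gamma^{-p/2}/(mn))$ once $n\ge\gamma^{-p/2}$. In this range, doubling the majority class helps as much as doubling the minority class. For Sobolev kernels we obtain the whole learning curve, including exponents strictly between one and two. A one-pass algorithm with two bounded buffers attains the Gaussian rate up to a polylogarithmic factor in $1/\gamma$. In contrast, pairwise gradient methods lose $\Omega(1/m)$, however many negatives or Fourier features they use.**

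## I. Introduction

The area under the ROC curve (AUC) is the probability that a random positive instance is scored above a random negative one. It is a standard objective when one class is rare. Online methods optimize it by comparing each new example with a buffer of examples from the other class [2], [3]. Ding, Liu, Zhao and Hoi [1] scaled this approach to data that are not linearly separable. Their algorithms FOAM and NOAM run pairwise gradient descent on random Fourier features and Nyström features.

Their work raises a basic question. A large imbalanced data set is large because of its majority class: one benchmark in [1] has 163 negatives per positive. What can these negatives do for the AUC of a kernel method? The regret bounds of [1] concern a buffered surrogate loss and do not say. The distribution-free AUC bounds known to us are no better than order $1/\min(m,n)$, even for separable data, and an ordinary classifier already achieves that.

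We answer the question for separable data, first for arbitrary classes and then for kernels.

1. We characterize the minimax AUC loss of every class at all sample sizes (Theorems 1 and 2). The main tool is a cost-sensitive orientation lemma for one-inclusion graphs.
2. We compute the loss for Gaussian and Sobolev kernels (Theorem 3). For the Gaussian kernel it eventually depends only on the number $mn$ of pairs.
3. We give an efficient one-pass algorithm that nearly attains the Gaussian rate (Theorem 4), and show that FOAM misses it by a factor of order $n$ (Proposition 1).

Section II reviews earlier work. Section III gives the setting and the algorithms, Section IV their guarantees, and Section V the comparison with gradient methods. Section VI concludes, and the Appendix contains the proofs.

## II. Related Work

Three lines of research are relevant.

**AUC Maximization.** Buffered pairwise learning is analyzed in [2], [3], and with kernels in [1], [4]. Agarwal et al. [5] prove uniform convergence of the AUC at a rate governed by $1/m+1/n$. Agarwal and Roth [6] study learnability of ranking classes. Clémençon, Lugosi and Vayatis [7] obtain rates up to order $1/n$ under noise conditions. Our proof of Theorem 2 converts preferences to scores by counting wins, an idea of Balcan et al. [8].

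**Combinatorial Learning Theory.** One-inclusion graphs are due to Haussler, Littlestone and Warmuth [9]. They characterize multiclass learning [10] and extend to margin classes [11]. Theorem 2 adapts this method to pairs; densities of related graphs are studied in [15]. The star number [12] bounds the probability that a new label is left undetermined by the sample [13], [14]. Ranking undetermined points in the middle is therefore an easy way to get a quadratic rate. For the Gaussian kernel, that argument gives the factor $\gamma^{-p}$, the square of the correct one. The counts in Theorem 1 are a form of shallow-cell complexity [16]. To our knowledge, their connection with ranking is new.

**Kernel Approximation and Geometry.** The kernel results use a set-system bound of Frankl and Pach [17], entropy numbers of Sobolev embeddings [20], and a packing argument in the style of Dudley [19]. The online algorithm combines approximate convex hulls, studied for streams in [21], with Taylor features [22] and the ellipsoid learner [23].

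## III. Algorithms

### A. Problem Setting

A *class* $\mathcal H$ is a set of maps $h:\mathcal X\to\{+1,-1,*\}$, where $*$ marks points inside a margin. It is *binary* if $*$ never occurs. A $\pm1$ labeling of some points is *realizable* if some $h\in\mathcal H$ agrees with it. Distributions $(P_+,P_-)$ are *separable* if some $h\in\mathcal H$ equals $+1$ almost surely under $P_+$ and $-1$ almost surely under $P_-$.

A learner, possibly randomized, receives $m$ independent draws from $P_+$ and $n$ from $P_-$. It returns any score $F:\mathcal X\to[-\infty,\infty]$. For fresh $x^\pm\sim P_\pm$,

$$1-\mathrm{AUC}(F)=\Pr[F(x^+)<F(x^-)]+\tfrac12\Pr[F(x^+)=F(x^-)].$$

We study the minimax loss

$$R(m,n)=\inf_{\text{learners}}\ \sup_{\text{separable }(P_+,P_-)}\mathbb E\,[1-\mathrm{AUC}(F)].$$

To avoid measurability questions, the supremum is over countably supported distributions. Theorem 4 holds for all Borel distributions. The letters $c,C$ denote positive constants that may change from line to line.

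**Kernel classes.** For a kernel $\kappa$ on $[0,1]^p$, the class $\mathcal H_\gamma$ has one map for each $f$ with $\|f\|_\kappa\le1$ and each $\theta\in\mathbb R$. The map is $+1$ where $f-\theta\ge\gamma$, $-1$ where $f-\theta\le-\gamma$, and $*$ elsewhere. Separability then means that some function of norm at most $1/(2\gamma)$ has zero pairwise hinge loss.

**Flip counts.** Fix two *anchors* $a_+,a_-$ and a finite set $A$ containing neither. A *$k$-flip family* is a family of $k$-element sets $g\subseteq A$ such that, for each $g$, the labeling with positives $g\cup\{a_+\}$ and negatives $(A\setminus g)\cup\{a_-\}$ is realizable.

For $1\le k\le m$, let $\Gamma_k^+$ be the largest size of such a family with $|A|\le n$. Set $\Gamma_k^+=0$ for $k>m$. Define $\Gamma_k^-$ by exchanging the two labels and the two sample sizes, and let $\Gamma_k=\max(\Gamma_k^+,\Gamma_k^-)$. Informally, $\Gamma_k^{1/k}$ is the number of places in which each of $k$ examples can hide among the other class. Put

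$$\omega_k=\begin{cases}k^2\,\Gamma_k^{1/k}&\text{if }\Gamma_k\ge1024^k,\\0&\text{otherwise,}\end{cases}\qquad S_j=\max_{2^j\le k<2^{j+1}}\omega_k,\qquad S=\max_{j\ge0}S_j .$$

**Swap density.** Take a tuple of $m+n+2$ points, with repetitions allowed. Its *swap graph* has as vertices the realizable labelings with exactly $m+1$ positives. Two labelings are adjacent if they differ by exchanging one positive with one negative. Let $\rho(m,n)$ be the largest ratio of edges to vertices in any nonempty subgraph of any such graph.

### B. Cost-Sensitive Classifiers for an Arbitrary Class

The first algorithm combines classifiers trained for different ratios of the two error costs. They come from the following lemma.

**Lemma 1.** Let $V$ be a nonempty family of subsets of $\{1,\dots,N\}$, with an edge between any two members that differ in one element. Let $0<t\le1/2$. For $v\in V$, let $Z_v$ be the sum of $t^{|g|}$ over the distinct sets $g=v'\setminus v$, where $v'$ ranges over the connected component of $v$. Then there are numbers $q(e)\in[0,1]$ on the edges such that, for every $v\in V$,

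$$\sum_{e=\{v\setminus\{i\},\,v\}}(1-q(e))+t\sum_{e=\{v,\,v\cup\{i\}\}}q(e)\le2\max_{u\in V}\log Z_u. \tag{1}$$

Given anchors, $m'$ positives and $n'$ negatives, the *cost-$t$ classifier* labels a point $x$ as follows. Append $x$ to the sample. Identify each labeling of this tuple with its set of positive indices. Let $V$ consist of the labelings with $m'$ or $m'+1$ positives that are realizable together with the anchors.

The training labels have two extensions to $x$. If exactly one is in $V$, predict it. If both are, they form an edge $e$, and we predict $+1$ with probability $q(e)$. If neither is, predict arbitrarily.

Since (1) is linear in $q$, averaging over permutations makes $q$ independent of the order of the tuple. One uniform random threshold, shared by all $x$, turns the rule into a function.

> **Algorithm 1: Ranking by cost-sensitive classifiers**
>
> 1. Set aside one example of each class as anchors.
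> 2. Form two disjoint samples, each with $m'=\lfloor(m-1)/2\rfloor$ positives and $n'=\lfloor(n-1)/2\rfloor$ negatives.
> 3. For $j\ge1$ let $t_j=2^{-j}/1024$. On the first sample, let $C_j$ be the cost-$t_j$ classifier. Let $C_{1-j}$ be the same construction with the roles of the labels exchanged.
> 4. Build $(C'_j)_{j\in\mathbb Z}$ in the same way on the second sample, with independent randomness.
> 5. Return $F(x)=-\inf\{j\in\mathbb Z: C_j(x)=+1\text{ or }C'_j(x)=+1\}$.

Algorithm 1 serves to establish the statistical limit and is not computationally efficient.

### C. Convex Hull Buffers for the Gaussian Kernel

Let $\kappa(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$, with feature map $\phi$. Write $\operatorname{dist}(x,B)$ for the distance from $\phi(x)$ to the convex hull of $\phi(B)$, with $\operatorname{dist}(x,\emptyset)=\infty$. Computing it is a convex quadratic program in $|B|$ variables.

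The functions $e^{-\|x\|^2/2\sigma^2}x^a/(\sigma^{|a|}\sqrt{a!})$, indexed by multi-indices $a$, form an orthonormal basis of the kernel space. Let $z(x)$ list those of degree at most $C\log(1/\gamma)$, so that the omitted part of $\phi(x)$ has norm at most $\gamma/2$ [22].

The *ellipsoid learner* maintains an ellipsoid of parameters $(w,\theta)$, initially the ball of radius 2. It predicts $\operatorname{sign}(w^\top z(x)-\theta)$ using the center and makes a central cut after each mistake.

> **Algorithm 2: One-pass AUC maximization with convex hull buffers**
>
> **Input:** the margin $\gamma$ and an even stream length $T$.
>
> 1. Set $B_+=B_-=\emptyset$. Draw $\tau$ uniformly from $\{1,\dots,T/2\}$.
> 2. Give the first $\tau-1$ odd-numbered examples to the ellipsoid learner. Call its final classifier $G$.
> 3. For each even-numbered example $(x,y)$, add $x$ to $B_y$ if $\operatorname{dist}(x,B_y)\ge\gamma$.
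> 4. Return $F(x)=2$ if $\operatorname{dist}(x,B_+)<2\gamma$; otherwise $F(x)=-2$ if $\operatorname{dist}(x,B_-)<2\gamma$; otherwise $F(x)=G(x)\in\{\pm1\}$.

## IV. Theoretical Analyses

### A. Minimax Loss of an Arbitrary Class

**Theorem 1.** There are absolute constants $c,C$ such that, for every class and all $m,n\ge1$,

$$c\,\frac{\max_jS_j}{mn}\ \le\ R(m,n)\ \le\ C\,\frac{1+\sum_jS_j}{mn}.$$

Algorithm 1 attains the upper bound. If $\Gamma_1\ge2$, then also $R(m,n)\ge c/(mn)$.

**Remark.** At most $1+\log_2\min(m,n)$ of the $S_j$ are nonzero. So when $\Gamma_1\ge2$, the bounds match within that factor. They match within a constant when the $S_j$ decay geometrically away from their maximum. The next theorem removes the logarithm in general, at the price of a less explicit quantity.

**Theorem 2.** There are absolute constants $c,C$ such that, for every class and all $m,n\ge2$,

$$c\,\rho(m,n)\le mn\,R(m,n)\le C\,(1+\rho(m,n)).$$

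In particular, $R(m,n)\asymp\rho(m,n)/(mn)$ whenever some swap graph has an edge.

Let $s_\pm=\sup_{m,n}\Gamma_1^\pm$. These are one-sided, anchored versions of the star number.

**Corollary 1.** Let $\mathcal H$ be binary with $\max(s_+,s_-)\ge2$, and let $m,n\ge2$. If its VC dimension is infinite, then $R(m,n)\asymp1$. Otherwise, with constants depending on $\mathcal H$,

$$R(m,n)\asymp\frac1{mn}+\frac{\mathbb 1[s_+=\infty]}{m}+\frac{\mathbb 1[s_-=\infty]}{n}.$$

**Remark.** All five rates occur. Intervals have rate $1/(mn)$. Axis-parallel rectangles in the plane have rate $1/m$, and their complements $1/n$. Halfplanes have rate $1/m+1/n$.

### B. Minimax Loss of Kernel Classes

For kernel classes, constants may depend on the kernel and on $p$. We assume $\gamma\le\gamma_0$ for a sufficiently small constant $\gamma_0$.

**Theorem 3.** Let $1\le m\le n$ and $n\ge2$, and consider $\mathcal H_\gamma$.

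(a) For the Gaussian kernel, put $s=\gamma^{-p/2}$. For every $\varepsilon>0$,

$$c\,\frac{\min(n,s)}{mn}\le R(m,n)\le C_\varepsilon\,\frac{\min(n,s)}{mn}\Big(1+\frac sn\Big)^{\varepsilon}.$$

In particular, $R(m,n)\asymp\gamma^{-p/2}/(mn)$ for $n\ge s$.

(b) Suppose the kernel norm is equivalent to the Sobolev norm of $W_2^\alpha([0,1]^p)$ with $\alpha>p/2$, as for Matérn kernels. Put $b=\min(2,\alpha-p/2)$, $D=\gamma^{-p/\alpha}$, and

$$K=\max_{1\le k\le\min(m,D)}\min\big\{kn,\ k^2(D/k)^{\alpha/b}\big\}.$$

If $\alpha>2+p/2$ and $\alpha\ne4$, then $R(m,n)\asymp K/(mn)$. In all cases, $cK\le mn\,R(m,n)\le C_\varepsilon\gamma^{-\varepsilon}K$ for every $\varepsilon>0$.

**Remark.** In (b), the largest shattered set has size of order $D$. For $m=n\ge D$, the minimax classification error is therefore of order $D/n$ [9], [11]. If also $\alpha>2+p/2$, the theorem gives

$$R(n,n)\asymp\begin{cases}(D/n)^2&\text{if }\alpha<4,\\(D/n)^{\alpha/(\alpha-2)}&\text{if }\alpha>4\text{ and }n\le\gamma^{-p/2},\\ \gamma^{-p/2}/n^2&\text{if }\alpha>4\text{ and }n\ge\gamma^{-p/2}.\end{cases}$$

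Thus ranking is polynomially easier than classification, and the exponent has a phase transition at smoothness four.

### C. Guarantee for the One-Pass Algorithm

**Theorem 4.** Let $(P_+,P_-)$ be separable by the Gaussian class $\mathcal H_\gamma$. Consider $T$ independent examples, each positive with probability $\pi\le1/2$. Put $m=\pi T\ge1$ and $n=(1-\pi)T$. Algorithm 2 stores $O(\gamma^{-p})$ numbers and satisfies

$$\mathbb E\,[1-\mathrm{AUC}(F)]\le C\log^{2p+1}(1/\gamma)\,\frac{\min(n,\gamma^{-p/2})}{mn}.$$

**Remark.** The memory and the work per example are bounded independently of $T$, and the algorithm does not need $\pi$. With probability at least $1/2$, the stream has at most $2m$ positives, and it always has at most $2n$ negatives. Every learner therefore has worst-case loss at least $\frac12R(\lceil2m\rceil,\lceil2n\rceil)$. By Theorem 3(a), Algorithm 2 is optimal up to the polylogarithmic factor, even among learners with unlimited memory.

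## V. Comparison with Pairwise Gradient Methods

Our comparison is analytical; we report no experiments. Gradient descent on the pairwise hinge loss, started at zero, returns a score of the form

$$F=\sum_{i,j}\lambda_{ij}\big(\hat\kappa(x_i^+,\cdot)-\hat\kappa(x_j^-,\cdot)\big),\qquad\lambda_{ij}\ge0, \tag{2}$$

where $\hat\kappa$ is the kernel in use. This holds for FOAM [1] with any step size and any buffer sizes.

**Proposition 1.** Let $\hat\kappa$ be the Gaussian kernel, or its random Fourier approximation from [1] with any number of features. For every $m$ there are distributions on three points, separable by $\mathcal H_{\gamma_0}$, on which every learner of the form (2) has $\mathbb E[1-\mathrm{AUC}]\ge1/(32m)$ for all $n$.

For fixed margin and $n\ge m$, the minimax loss is $O(1/(mn))$. Larger buffers and better kernel approximations cannot close this gap. The cause is that (2) can rank an unseen positive below a point that is known to be negative. Step 4 of Algorithm 2 prevents this.

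## VI. Conclusion

On separable data, the minimax AUC loss is governed by the number of ways in which a few examples of one class can hide among the other. For Gaussian and Sobolev kernels with a margin, this number is bounded independently of the sample sizes, and the loss eventually decays with the number of pairs. Convex hull buffers realize this gain in one pass for the Gaussian kernel. Our results assume separability, and the kernel constants depend on the dimension. Label noise, and efficient optimal algorithms for Sobolev kernels, remain open.

## VII. Appendix

Write $\operatorname{Ent}$ for Shannon entropy and $h_2$ for binary entropy, both in nats. We use Gibbs' inequality: a random set $g$ with values in a finite family $\mathcal G$ satisfies, for every $t>0$,

$$\operatorname{Ent}(g)\le\mathbb E|g|\log(1/t)+\log\sum_{g'\in\mathcal G}t^{|g'|}. \tag{3}$$

### A. Proof of Lemma 1

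For a distribution $\mu$ on $V$ and an edge $e=\{v,v\cup\{i\}\}$, put

$$w(e)=\min\{\mu(v\cup\{i\}),\,t\mu(v)\},\qquad\Phi=\sum_ew(e).$$

The minimum over $q$ of the $\mu$-average of the left side of (1) is $\Phi$. By the minimax theorem, it suffices to show $\Phi\le2\max_u\log Z_u$ for every $\mu$.

Draw $v_0\sim\mu$. For $i=1,\dots,N$, if $v_{i-1}$ has an edge $e$ in direction $i$, cross it with probability $w(e)/\mu(v_{i-1})$. Otherwise stay. Call the result $v_i$. The flows across each edge are equal in both directions, so every $v_i$ has law $\mu$.

Let $g=v_N\setminus v_0$ and $\xi_i=\mathbb 1[i\in g]$. Element $i$ can change only at step $i$. Given $v_0,\dots,v_{i-1}$, the variable $\xi_i$ is therefore Bernoulli with a parameter $r_i\le t$, and $\mathbb Er_i$ is the total weight of the edges in direction $i$. Hence $\mathbb E|g|=\Phi$.

For $r\le t\le1/2$ we have $h_2(r)\ge r\log(1/t)+r/2$. By the chain rule, and because conditioning reduces entropy,

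$$\operatorname{Ent}(g\mid v_0)\ge\sum_i\operatorname{Ent}(\xi_i\mid v_0,\dots,v_{i-1})=\sum_i\mathbb Eh_2(r_i)\ge\Phi\log(1/t)+\Phi/2.$$

Applying (3) conditionally on $v_0$ gives $\Phi/2\le\mathbb E\log Z_{v_0}$. ∎

### B. Proof of Theorem 1

**Upper bound.** Put $\psi(t)=\log(1+\sum_k\Gamma_kt^k)$, and condition on the anchors.

*Step 1: errors of one classifier.* In the graph of the cost-$t$ classifier, no edge changes the label of a repeated point or of a copy of an anchor. Fix a vertex $v$, and let $A$ be the set of its other negative points. Then $|A|\le n'+1\le n$. Each set counted by $Z_v$ lies in $A$ and has at most $m'+1\le m$ elements. Those of size $k$ form a $k$-flip family. Thus $\log Z_v\le\psi(t)$.

If the test point is positive, the $m'+1$ positives are exchangeable. The error probability is then the expectation of the first sum in (1) at the true labeling, divided by $m'+1\ge m/2$. The second sum handles a negative test point in the same way. So

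$$\Pr[\text{false negative}]\le\frac{4\psi(t)}m,\qquad\Pr[\text{false positive}]\le\frac{4\psi(t)}{tn}.$$

With the labels exchanged, the two bounds are $4\psi(t)/(tm)$ and $4\psi(t)/n$. Write $\mathrm{FN}_j$ and $\mathrm{FP}_j$ for the resulting bounds on $C_j$ and $C'_j$.

*Step 2: errors of the ranking.* As $\psi(t)=O(t)$ for $t\to0$, the events $F(x^-)=\infty$ and $F(x^+)=-\infty$ have probability zero. Outside these events, suppose $F(x^+)\le F(x^-)=-j$. Then one of $C_j,C'_j$ accepts $x^-$, while both $C_{j-1}$ and $C'_{j-1}$ reject $x^+$.

In particular, a classifier from one sample errs on $x^-$ and a classifier from the *other* sample errs on $x^+$. These two errors are independent. Therefore

$$\mathbb E[1-\mathrm{AUC}]\le2\sum_{j\in\mathbb Z}\mathrm{FN}_{j-1}\mathrm{FP}_j=\frac{32}{mn}\Big[\frac{\psi(t_1)^2}{t_1^2}+2\sum_{i\ge1}\frac{\psi(t_i)\psi(t_{i+1})}{t_{i+1}}\Big]\le\frac C{mn}\sum_{i\ge1}\frac{\psi(t_i)^2}{t_i}.$$

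*Step 3: summation.* Let $t\le t_1$. The terms with $\omega_k=0$ contribute at most $2048t$ to $\sum_k\Gamma_kt^k$. The other terms with $2^j\le k<2^{j+1}$ have $\Gamma_k^{1/k}\le S_j/4^j$. By the binomial theorem, they contribute at most

$$2^{-2^j}\big[(1+2tS_j/4^j)^{2^{j+1}}-1\big].$$

Since $\sum_j2^{-2^j}\le1$, it follows that

$$\psi(t)\le2048t+\max_j2^{j+1}\log(1+2tS_j/4^j).$$

For every $a\ge0$ we have $\sum_i\log^2(1+at_i)/t_i\le Ca$, as one sees by splitting the sum at $at_i=1$. Bounding the squared maximum by the sum of squares gives $\sum_i\psi(t_i)^2/t_i\le C(1+\sum_jS_j)$.

**Lower bound.** Suppose $S>0$. Write $S=k^2N$ with $N=\Gamma_k^{1/k}\ge1024$. By symmetry, assume $\Gamma_k=\Gamma_k^+$. Fix a corresponding family on a set $A$, and draw $g$ uniformly from it.

*Step 1: the distributions.* Attach independent Poisson clocks to the points. Their rates are $\log2$ on $A$, $2m$ at $a_+$, and $2n$ at $a_-$. Let $P_+$ be proportional to the rates on $g\cup\{a_+\}$, and $P_-$ to the rates on $(A\setminus g)\cup\{a_-\}$. Each point of $g$ has mass at least $1/(4m)$, and each point of $A\setminus g$ has mass at least $1/(4n)$. The first $m$ positive rings and the first $n$ negative rings form a training sample with the correct law.

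Let $O$ be the set of points of $A$ that ring by time 1. It is a uniform subset of $A$, independent of $g$. Let $E$ be the event that $a_+$ and $a_-$ ring at least $m$ and $n$ times, respectively, by time 1. It is independent of $(g,O)$ and has probability at least $1/4$.

On $E$, the sample is determined by the labeled rings up to time 1. These carry no information about $g$ beyond $(O,g\cap O)$. Given $(O,g\cap O)$, let $\eta_i$ be the probability that $i\in g$, and $\eta_{ij}$ the probability that $i,j\in g$.

However two points $i,j\in A\setminus O$ are scored, the expected number of ranking errors on this pair is at least $\min(\eta_i,\eta_j)-\eta_{ij}$. Let $M(u)=|\{i\in A\setminus O:\eta_i>u\}|$. Diagonal terms vanish and $\sum_{i,j}\eta_{ij}\le k^2$, so

$$R(m,n)\ge\frac1{128mn}\,\mathbb E\sum_{i,j\in A\setminus O}\big(\min(\eta_i,\eta_j)-\eta_{ij}\big)\ge\frac1{128mn}\Big(\mathbb E\int_0^1M(u)^2du-k^2\Big). \tag{4}$$

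*Step 2: much of the entropy stays hidden.* The traces $g\cap O$ of size $j$ form a $j$-flip family. Maximality of $S$, together with $N\ge1024$, gives $\Gamma_j^{1/j}\le k^2N/j^2$ for all $j\le k$. Hence

$$1+\sum_{j=1}^k\Gamma_j(4N)^{-j}\le\sum_{j\ge0}\Big(\frac{(k/2)^j}{j!}\Big)^2\le e^k.$$

By (3), $\operatorname{Ent}(g\cap O\mid O)\le\frac k2\log(4N)+k$. Since $\operatorname{Ent}(g)=k\log N$, subadditivity gives

$$\mathbb E\sum_{i\in A\setminus O}h_2(\eta_i)\ge\operatorname{Ent}(g\mid O,g\cap O)\ge\frac k2\log\frac N{4e^2}.$$

*Step 3: hidden entropy forces ranking errors.* We have $h_2(\eta)\le\int_0^\eta\log(1/u)\,du$ and $\mathbb E\int_0^1M(u)\,du=k/2$. With $t=4e^4/N<1$, Step 2 and the Cauchy–Schwarz inequality give

$$k\le\mathbb E\int_0^1M(u)\log\frac tu\,du\le\mathbb E\int_0^tM(u)\log\frac tu\,du\le\Big(2t\,\mathbb E\int_0^1M(u)^2du\Big)^{1/2}.$$

Thus $\mathbb E\int M^2\ge S/(8e^4)\ge S/437$, whereas $k^2\le S/1024$. Now (4) gives $R(m,n)\ge cS/(mn)$.

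Finally, if $\Gamma_1\ge2$, apply the first inequality of (4) to a family of two singletons on a two-point set. With probability $1/4$ we have $O=\emptyset$, and then the sum equals 1. ∎

### C. Proof of Theorem 2

**Lower bound.** Draw a uniform vertex of a densest subgraph. Let $P_+$ and $P_-$ be uniform on its positive and negative indices. Consider an edge that swaps $i$ and $j$. The sample laws at its two endpoints agree on the event that neither index is drawn, which has probability at least $e^{-2}$. For any score, the losses on this pair at the two endpoints sum to $1/((m+1)(n+1))$. Summing over edges gives

$$R(m,n)\ge\frac{e^{-2}\rho(m,n)}{(m+1)(n+1)}.$$

**Upper bound.** Put $m_1=\lfloor m/2\rfloor$, $n_1=\lfloor n/2\rfloor$ and $\rho_1=\rho(m_1,n_1)$.

First we show $\rho_1\le4\rho(m,n)$. In a subgraph attaining $\rho_1$, choose indices $(i,j)$ and keep the vertices with $i$ positive and $j$ negative. Each vertex survives for $(m_1+1)(n_1+1)$ choices, and each edge for $m_1n_1$ choices. Some choice therefore retains a quarter of the density. Pad the tuple with copies of those two points.

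Next we learn a preference. For any distribution $\mu$ on the vertices of a swap graph for $(m_1,n_1)$, integrating over level sets gives $\sum_{\{v,v'\}}\min(\mu(v),\mu(v'))\le\rho_1$, where the sum is over edges. By the minimax theorem, each edge can be split between its endpoints so that every vertex receives a total of at most $\rho_1$. Symmetrize this splitting over permutations of the tuple.

Given $m_1$ positives, $n_1$ negatives and two new points, consider the two labelings that make exactly one new point positive. If only one is realizable, choose it. If both are, reject each with probability equal to its share of their edge. If neither is, toss a fair coin.

One shared uniform threshold and a fixed order on $\mathcal X$ turn this rule into a preference $Q(x,x')=1-Q(x',x)\in\{0,1\}$ for $x\ne x'$, where 1 means that $x$ is chosen as positive. Set $Q(x,x)=1/2$. By exchangeability,

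$$L:=\mathbb E\,Q(x^-,x^+)\le\frac{\rho_1}{(m_1+1)(n_1+1)}.$$

Finally we convert $Q$ to a score. Take fresh samples $Y_+,Y_-$ of sizes $m_1,n_1$, and set

$$F(x)=\frac1{n_1}\sum_{y\in Y_-}Q(x,y)-\frac1{m_1}\sum_{y\in Y_+}Q(y,x).$$

Let $u_+$ and $e_+$ be the averages of $Q(x^+,y)$ and $Q(x^-,y)$ over $Y_+$. Let $u_-$ and $e_-$ be the averages of $Q(y,x^-)$ and $Q(y,x^+)$ over $Y_-$. Then $F(x^+)\le F(x^-)$ means $u_++u_-\le e_++e_-$. This forces one of three events.

- *$u_+=u_-=0$.* In a tournament, at most one player loses every game and at most one wins every game. So this event has probability at most $1/((m_1+1)(n_1+1))$.
- *$e_->0$ and $u_-\le2e_-$.* Let $J$ be the number of the $n_1+1$ negatives that are preferred to $x^+$. Then $J\ge1$, and $x^-$ has at most $2J$ losses against the other negatives. At most $4J+1\le5J$ players have so few losses. By exchangeability, the probability is at most $5\,\mathbb EJ/(n_1+1)=5L$.
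- *$e_+>0$ and $u_+\le2e_+$.* Symmetrically, the probability is at most $5L$.

Adding the three bounds completes the proof. ∎

### D. Proof of Corollary 1

Sets $g_1,\dots,g_r$ are *disjointly representable* if each contains a point that lies in none of the others. The next lemma is a weak form of a result in [17].

**Lemma 2.** A family of $k$-subsets of a finite set with no $r+1$ disjointly representable members has at most $\binom{k+r}k$ members.

*Proof.* For each member $g$, choose a minimal set $g^*$ that is disjoint from $g$ and meets every other member. By minimality, each point of $g^*$ is the only point of $g^*$ in some member. These members are disjointly representable, so $|g^*|\le r$. Bollobás' theorem [18] says that there are at most $\binom{k+r}k$ pairs $(g_i,g_i^*)$ of sizes at most $k$ and $r$ such that $g_i\cap g_j^*=\emptyset$ exactly when $i=j$. ∎

For the upper bound of the corollary, we bound the contributions of $\Gamma^+$ and $\Gamma^-$ to $\sum_jS_j$ separately. By symmetry, consider $\Gamma^+$.

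If $s_+<\infty$, Lemma 2 gives $\Gamma_k^+\le2^{k+s_+}$, so the contribution is $O(1)$.

Otherwise let $d$ be the VC dimension. Sauer's lemma gives $\Gamma_k^+\le\min\{n^k,(n+1)^d\}$. The indices $k\le2d$ contribute $O(n)$. A larger index contributes at most $k^2\sqrt{n+1}$, and only if $k\le d\log(n+1)$. The total is $O(n)$.

For the lower bound, $R\ge c/(mn)$ always holds, since $\Gamma_1\ge2$. If $s_+=\infty$, then $\Gamma_1\ge n$, so $1+S\ge cn$. The case $s_-=\infty$ is symmetric. If the VC dimension is infinite and $m\le n$, then $\Gamma_k\ge(n/k)^k$ for $k\le m$. Taking $k=\min(m,\lfloor n/1024\rfloor)$ gives $1+S\ge cmn$. ∎

### E. Proof of Theorem 3

For $0<\beta\le1$, a bound $\|u\|_{C^\beta}\le\lambda$ implies $|u(x)-u(x')|\le\lambda\|x-x'\|^\beta$. For $1<\beta\le2$, it implies $\|\nabla u\|\le\lambda$ and that the first-order Taylor remainder is at most $\lambda\|x-x'\|^\beta$.

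**Lemma 3.** Let $0<\beta\le2$. Suppose points $x_1,\dots,x_r\in[0,1]^p$ and functions with $\|u_i\|_{C^\beta}\le\lambda$ satisfy

$$u_i(x_i)-u_i(x_j)+u_j(x_j)-u_j(x_i)\ge4\gamma\qquad(i\ne j). \tag{5}$$

Then $r\le C(1+(\lambda/\gamma)^{p/\beta})$.

*Proof.* We may assume $\lambda\ge\gamma$. Put $\delta=(\gamma/\lambda)^{1/\beta}\le1$. If $\beta\le1$, then (5) makes the points $\delta$-separated, and a volume bound suffices.

If $\beta>1$, let $\Delta=x_i-x_j$. We have $\lambda\|\Delta\|^\beta\le\gamma+\gamma\|\Delta\|^2/\delta^2$. Taylor expansion in (5) gives

$$(\nabla u_i(x_i)-\nabla u_j(x_j))^\top\Delta+2\gamma\|\Delta\|^2/\delta^2\ge2\gamma.$$

With $v_i=x_i+\frac{\delta^2}{2\gamma}\nabla u_i(x_i)$, this reads $(v_i-v_j)^\top\Delta\ge\delta^2$. Since $\|y+y'\|^2\ge4y^\top y'$, the points $x_i+v_i$ are $2\delta$-separated. They lie in a bounded set, because $\|v_i-x_i\|\le\delta^{2-\beta}/2$. Hence $r\le C\delta^{-p}$. ∎

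We also use the following entropy bound [20, Section 3.3]. For $0\le\beta<\alpha-p/2$ and every $k\ge1$, a bounded subset of $W_2^\alpha([0,1]^p)$ can be covered by $2^k$ balls of radius $Ck^{-(\alpha-\beta)/p}$ in $C^\beta$. For $\beta=0$ the norm is the supremum norm.

**Upper bounds.** Assign to each member of a $k$-flip family a function $f-\theta$ that realizes it. The anchors force $|\theta|\le\|f\|_\infty$, so these functions lie in a fixed bounded subset of $W_2^\alpha$.

Functions of distinct members differ by at least $2\gamma$ somewhere. The entropy bound with $\beta=0$ gives $\Gamma_k\le2^{CD}$. Thus $\omega_k=0$ unless $k\le\min(m,CD)$.

Now fix $0<\beta\le2$ with $\beta<\alpha-p/2$. Split the family into $2^k$ groups according to a cover in $C^\beta$. Consider $r$ disjointly representable members of one group. Their functions and representative points satisfy (5). The left side of (5) does not change when the center of the covering ball is subtracted from every function. So Lemma 3 applies with $\lambda=Ck^{-(\alpha-\beta)/p}$ and gives

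$$r\le C\big(1+k(D/k)^{\alpha/\beta}\big).$$

Apply Lemma 2 to each group, and use also $\Gamma_k\le\binom nk$. For $k\le\min(m,CD)$ this yields

$$\omega_k\le C\min\{kn,\ k^2(D/k)^{\alpha/\beta}\}. \tag{6}$$

If $\alpha>2+p/2$, take $\beta=2$. For $\alpha\ne4$, both terms in (6) are powers of $k$ with nonzero exponents. The sum over dyadic $k$ is then at most a constant times the maximum, and Theorem 1 gives $mnR\le CK$. In the other cases, take $\beta$ close to $b$ and sum the $O(\log(1/\gamma))$ dyadic terms. This gives $mnR\le C_\varepsilon\gamma^{-\varepsilon}K$.

The Gaussian unit ball is bounded in every $W_2^\alpha$, which is all that this argument uses. For large $\alpha$,

$$K\le\max_{k\ge1}\min\{kn,\,sk^{2-\alpha/2}\}.$$

This is at most $s$ if $n\ge s$, and at most $n(s/n)^{2/(\alpha-2)}$ otherwise. Choosing $\alpha$ with $2/(\alpha-2)\le\varepsilon$ proves the upper bound in (a).

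**Lower bound in (a).** Let $\delta=C\gamma$, and take a grid of spacing $\sqrt{2\delta}$ in $[0,1/4]^p$. For each grid point $y$, put

$$f_y(x)=c\,e^{-\|x\|^2/2\sigma^2}\,(\delta-\|x-y\|^2)\,(3/4-x^{(1)}),$$

where $x^{(1)}$ is the first coordinate. For small $c$ its kernel norm is at most 1, by the basis in Section III-C. For large $C$ and small $\gamma_0$, it is at least $\gamma$ at $y$ and at $a_+=(1,0,\dots,0)$. It is at most $-\gamma$ at the other grid points and at $a_-=(1/2,0,\dots,0)$. Hence $\Gamma_1\ge\max\{2,c\min(n,s)\}$, and Theorem 1 applies.

**Lower bound in (b).** Fix a smooth $\chi$ that is supported in $(-1/2,1/2)^p$ and equals 1 on $[-1/4,1/4]^p$. Consider a sum of at most $k+2$ terms $a\,u_i((x-z_i)/\ell)$ supported in disjoint cubes of side $\ell\le1$, where the $u_i$ have uniformly bounded derivatives up to order $\lceil\alpha\rceil$. Its Sobolev norm is at most

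$$Ca\sqrt k\,\ell^{p/2-\alpha}. \tag{7}$$

This follows by scaling for integer orders and by interpolation otherwise. Let $k\le\min(m,cD,cn)$.

*Case $b=2$.* Take $k+2$ cubes of side $\ell\asymp k^{-1/p}$ and amplitude $a=c\ell^\alpha\ge\gamma$. Put $\chi$ and $-\chi$ in two of the cubes, and use their centers as anchors. In each other cube, use

$$u(y)=\chi(y)\,(\gamma/a-\|y-y_0\|^2),$$

where $y_0$ is chosen from a grid of spacing $\sqrt{2\gamma/a}$ in $[-1/4,1/4]^p$. The sum has norm at most 1 by (7). It equals $\gamma$ at the chosen grid points and is at most $-\gamma$ at the others. Each of the $k$ cubes offers at least $c(D/k)^{\alpha/2}$ independent choices.

*Case $b=\alpha-p/2<2$.* Take a grid of cubes whose side satisfies $\ell^b=C\gamma\sqrt k$. There are at least $ck(D/k)^{\alpha/b}$ cubes. Reserve two for the anchors, and divide the centers of the rest into $k$ groups of nearly equal size. Put the bump $2\gamma\chi$ in the cube of $a_+$ and in one cube from each group, and let $\theta=\gamma$. The norm is at most 1 by (7). Each group offers at least $c(D/k)^{\alpha/b}$ choices.

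In both cases, keep at most $\lfloor n/k\rfloor$ choices for each of the $k$ positives. Then

$$\Gamma_k^{1/k}\ge c\min\{n/k,\ (D/k)^{\alpha/b}\}.$$

This is at least 1024 when $k\le c'\min(n,D)$, for a small constant $c'$. Let $k^*$ attain $K$. If $c'\min(n,D)\ge1$, the choice $k=\max(1,\lfloor c'k^*\rfloor)$ gives $S\ge cK$. Otherwise $K\le C$, and we use $\Gamma_1\ge2$, which holds for small $\gamma_0$. Theorem 1 completes the proof. ∎

### F. Proof of Theorem 4

*The classifier.* There are $d=O(\log^p(1/\gamma))$ Taylor features. In these features the data are linearly separable with margin $\gamma/2$, so a ball of parameters of radius $\gamma/4$ survives every cut. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+4)}$. The number of mistakes on any separable sequence is therefore at most

$$M=O(d^2\log(1/\gamma))=O(\log^{2p+1}(1/\gamma)).$$

Since $\tau$ is uniform, $G$ errs on a fresh stream example with probability at most $2M/T$. Its expected false negative rate is thus at most $2M/m$, and its expected false positive rate is at most $2M/n$.

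*The buffers.* Call a point of class $y$ *uncertain* if $\operatorname{dist}(x,B_y)\ge2\gamma$. Every even-numbered negative is at distance less than $\gamma$ from the hull of $B_-$. By convexity, so is every point in the hull of these negatives. An uncertain negative is therefore at distance at least $\gamma$ from the hull of all even-numbered negatives.

In any finite list, at most $Cs$ points are at distance at least $\gamma$ from the hull of the others, where $s=\gamma^{-p/2}$. Indeed, each such point $x_i$ has a separating function $u_i$ of unit kernel norm with $u_i(x_i)-u_i(x_j)\ge\gamma$ for all $j\ne i$. Lemma 3 then applies with $\beta=2$, $\lambda=C$ and $\gamma/2$ in place of $\gamma$.

The $T/2$ even-numbered examples and one fresh example are exchangeable. Hence a fresh negative is uncertain with probability at most $Cs/n$. Likewise, a fresh positive is uncertain with probability at most $Cs/m$.

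Points in one buffer are $\gamma$-separated in kernel distance, and $\|\phi(x)-\phi(x')\|\le\|x-x'\|/\sigma$. So each buffer has $O(\gamma^{-p})$ points.

*The ranking.* By separability, almost every point is at distance at least $2\gamma$ from the hull of the opposite buffer. Thus $F(x^+)\le F(x^-)$ requires that both points be uncertain and that $G$ err on one of them. The classifier and the buffers are independent, so

$$\mathbb E[1-\mathrm{AUC}]\le\frac{2M}m\min\Big(1,\frac{Cs}n\Big)+\frac{2M}n\min\Big(1,\frac{Cs}m\Big)\le CM\,\frac{\min(n,s)}{mn}.\qquad∎$$

### G. Proof of Proposition 1

Let $x_0,x_1,x_2$ be equally spaced along a coordinate axis, with spacing $\delta$. Put $P_-$ at $x_1$. Let $P_+$ give mass $1/(2m)$ to $x_2$ and the rest to $x_0$. The Gaussian kernel is strictly positive definite, so this pair is separable with a margin that depends only on $\delta$ and $\sigma$.

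With probability at least $1/2$, the sample omits $x_2$. In that case (2) equals $\lambda(\hat\kappa(x_0,\cdot)-\hat\kappa(x_1,\cdot))$ for some $\lambda\ge0$. Then $F(x_2)-F(x_1)=\lambda\bar Y$, where $\bar Y$ is the average over the Fourier frequencies of

$$Y=\cos(2u\delta)-2\cos(u\delta)+1,\qquad u\sim\mathcal N(0,\sigma^{-2}).$$

For the exact kernel, $\bar Y=\mathbb EY$.

As $\delta\to0$, $Y/\delta^2\to-u^2$ in $L^2$, and $\mathbb Eu^4=3(\mathbb Eu^2)^2$. Fix $\delta$ so small that $\mathbb EY<0$ and $\mathbb EY^2\le4(\mathbb EY)^2$. Cantelli's inequality gives $\Pr[\bar Y<0]\ge1/4$ for any number of frequencies.

So with probability at least $1/8$ we have $F(x_2)\le F(x_1)$, and then the loss is at least $1/(4m)$. ∎
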